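# A SHORT PROOF OF JOINT SEMIPARAMETRIC EFFICIENCY FOR OFF-POLICY EVALUATION IN CONSTRAINED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the efficiency theorem for off-policy evaluation in constrained Markov decision processes. It states that the cross-fitted Constrained Doubly Robust (CDR) estimator of a policy's reward and costs is jointly asymptotically normal, and that no regular estimator has a smaller limiting covariance. The existing proof differentiates the target along each factor of the likelihood and then invokes the convolution theorem. We give an elementary proof that avoids both steps. The doubly robust score, evaluated at the value functions of one law and the density ratios of another, is unbiased under both laws. This gives an exact formula for the change in the target, and the influence function follows in one line. Comparing the true law with a single tilted law by Cauchy–Schwarz then gives the sharp lower bound. No assumption is added, and the deepest result used is the central limit theorem.

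## 1 INTRODUCTION

We consider the problem of estimating the expected reward and costs of a target policy from trajectories logged under another policy. Anonymous (2027), called *the source* below, proves that the CDR estimator solves this problem optimally. Its main result, Theorem 6, has two halves: the normalized error converges to $\mathcal N(0,\Sigma^*)$, and no regular estimator improves on $\Sigma^*$. Its Theorem 3 identifies the efficient influence function (EIF) and computes $\Sigma^*$. The first half is a standard cross-fitting argument. The difficulty lies in the second, which requires knowing how the target moves with the law and turning that knowledge into a bound on all regular estimators.

Two routes to the derivative of the target are in common use. The source splits the tangent space into initial-state, policy and transition parts, and checks the candidate EIF against each part. The other route expands the target around the true law and shows that a remainder involving both nuisance functions has zero derivative (Kennedy, 2022). Either is then followed by a general lower-bound theorem. This is usually the convolution theorem, which rests on local asymptotic normality. Gill & Levit (1995) give an elementary alternative that uses a prior and the van Trees inequality.

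Our proof needs no case analysis, remainder, nuisance derivative or prior to obtain the bound. It has three ingredients.

1. **An exact identity.** Double robustness, used once under each of two laws, expresses the difference of their targets as the difference of two means of one bounded function (Corollary 2).
2. **A two-point bound.** The summands of that function define a tilt of the true law within the Markov model. Cauchy–Schwarz along this tilt yields the sharp constant (Theorem 3).
3. **Reuse.** The same double robustness removes the first-order bias of CDR, and the same likelihood-ratio moment shows that CDR is regular (Theorem 4).

Appendices A–C contain the whole proof. Table 1 lists what it replaces.

*Table 1: The two proofs. Numbered results in the middle column are from van der Vaart (1998).*

| Task | Source | This paper |
|---|---|---|
| Derivative of the target | Three score families, with cases by time order | One identity, (5) |
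| Covariance lower bound | Convolution theorem (Thm. 25.20) | Cauchy–Schwarz |
| Regularity of CDR | Characterization of efficient estimators (Lem. 25.23) | Cauchy–Schwarz and the central limit theorem |
| First-order bias | A separate telescoping calculation | Theorem 1 again |

**Related work.** The score, its double robustness and the single-objective efficiency theorem are due to Kallus & Uehara (2020). The telescoping behind double robustness is that of the performance-difference lemma (Kakade & Langford, 2002). Our treatment of cross-fitting is the usual one (Chernozhukov et al., 2018; Kennedy, 2022), and the product form of the bias is studied in general by Rotnitzky et al. (2021). Hardest one-dimensional submodels go back to Stein (1956). The two-point inequality is that of Hammersley (1950) and Chapman & Robbins (1951), and the precedent for bypassing the convolution theorem is Gill & Levit (1995).

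Three works are closest to our first ingredient. Ying (2024), extending Robins & Rotnitzky (2001), evaluates a doubly robust function at nuisances from two laws with the same target value in order to prove orthogonality. Chen et al. (2026) derive pathwise differentiability from Neyman orthogonality, assuming that the target and nuisances are differentiable along a dense family of paths. Graham & Rotnitzky (2026) prove pathwise differentiability of doubly robust functionals of inverse problems when one nuisance is uniformly bounded and unique. The individual tools used below are therefore not new. Our contribution is the short, complete proof obtained by combining them.

## 2 SETUP AND NOTATION

### 2.1 The Decision Process

Fix a horizon $H$ and a number $J$ of costs. The state space is arbitrary. A trajectory is $Z=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, and we write $x_h=(s_h,a_h)$. Its law $P$ is generated by an initial distribution $\mu$, a behavior policy $\pi_{0,h}(\cdot\mid s_h)$ and transition kernels $T_h(\cdot\mid x_h)$. The reward and costs at step $h$ form a vector $f_h(x_h)\in\mathbb R^{J+1}$. As in the source, the discount is $1$; Remark 1 covers other values.

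We write $\mathbb E$ for expectation under $P$, and $\mathbb E^\pi$ when the target policy $\pi$ replaces $\pi_0$. The Euclidean norm is $|\cdot|$ and the $L^2(P)$ norm is $\|\cdot\|$. For a sequence $q=(q_h)_{h\le H}$ of $\mathbb R^{J+1}$-valued functions, put
$$\bar q_h(s)=\int q_h(s,a)\,\pi_h(da\mid s),\qquad \bar q_{H+1}=0 .$$
The value functions and the target are
$$Q_h=f_h+T_hV_{h+1},\qquad V_h=\bar Q_h,\qquad \theta^*=\theta(P)=\mathbb E\,V_1(s_1)=\mathbb E^\pi\sum_{h=1}^H f_h(x_h).$$

### 2.2 Data and Assumptions

The data $Z_1,\dots,Z_n$ are independent draws from $P$.

**Assumption 1 (Overlap).** *For some finite $\kappa$, $\pi_h(\cdot\mid s)\le\kappa\,\pi_{0,h}(\cdot\mid s)$ for all $h$ and $s$.*

**Assumption 2 (Bounded signals).** *Each $f_h$ takes values in $[0,1]^{J+1}$.*

The source's overlap condition gives Assumption 1 with $\kappa=1/\eta_{\min}$. The *model* consists of all laws obtained by varying $\mu$, $\pi_0$ and each $T_h$, subject to overlap.

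The trajectory law under $\pi$ is at most $\kappa^HP$. Hence the law of $x_h$ under $\pi$ has a density $w_h$ with respect to its law under $P$, and we fix a version with $0\le w_h\le\kappa^H$ everywhere. Jensen's inequality and overlap also give
$$\mathbb E|\bar q_h(s_h)|^r\le\kappa\,\mathbb E|q_h(x_h)|^r,\qquad r=1,2. \tag{1}$$

### 2.3 Submodels and Regular Estimators

We use the submodels of the source (its Appendices L and T). For each of the $2H+1$ factors $\mu,\pi_{0,h},T_h$, choose a bounded real function $g_m$ of that factor's arguments, with conditional mean zero under the factor. Multiply the factor by $1+tg_m$. For small $|t|$ this defines a law $P_t$ in the model, and uniformly in $Z$,
$$\frac{dP_t}{dP}=\prod_m(1+tg_m)=1+tg+O(t^2),\qquad g=\sum_m g_m,\qquad \mathbb Eg=0. \tag{2}$$
We call $(P_t)$ a *tilt with score $g$* and write $\mathbb E_t$ for its expectation.

The *EIF* is the function $\psi$ whose coordinates lie in the $L^2(P)$-closure of the scores and which satisfies $\frac{d}{dt}\theta(P_t)|_{t=0}=\mathbb E[\psi g]$ for every tilt.

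An estimator $\tilde\theta_n$ is *regular with limit $L$* if, for every tilt,
$$\sqrt n\,\big(\tilde\theta_n-\theta(P_{1/\sqrt n})\big)\xrightarrow{d}L\quad\text{under sampling from }P_{1/\sqrt n}.$$
Its asymptotic covariance is the covariance of $L$. Appendix D shows that the results also hold when these definitions range over all paths differentiable in quadratic mean.

## 3 FROM DOUBLE ROBUSTNESS TO EFFICIENCY

### 3.1 One Score, Two Laws

**Definition 1 (Uncentered CDR score).** *For candidate value functions $q$ and real weights $\omega=(\omega_h)_{h\le H}$, let*
$$\delta_h(q)=f_h(x_h)+\bar q_{h+1}(s_{h+1})-q_h(x_h), \tag{3}$$
$$\varphi(q,\omega)=\bar q_1(s_1)+\sum_{h=1}^H\omega_h(x_h)\,\delta_h(q). \tag{4}$$

**Theorem 1 (Double robustness; proof in Appendix A).** *Let Assumptions 1–2 hold, let $q$ be square-integrable and let $\omega$ be bounded. If $q=Q$ or $\omega=w$, then $\mathbb E\,\varphi(q,\omega)=\theta(P)$.*

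Let $P'$ be another law in the model, with expectation $\mathbb E'$ and value functions $Q'$. Under $P'$, the function $\varphi(Q',w)$ has the correct value functions, so its mean is $\theta(P')$. Under $P$ it has the correct weights, so its mean is $\theta(P)$. Subtracting proves the following.

**Corollary 2 (Two-law identity).** *For any $P$ and $P'$ in the model,*
$$\theta(P')-\theta(P)=(\mathbb E'-\mathbb E)\,\varphi(Q',w). \tag{5}$$

**Reading (5).** The right side already contains the small factor $\mathbb E'-\mathbb E$. To differentiate $\theta$, we therefore need only continuity of $Q'$ in $P'$. The density ratios of $P'$ never appear.

### 3.2 The Efficiency Bound

Put $\psi^*=\varphi(Q,w)-\theta^*$ and $\Sigma^*=\mathbb E[\psi^*\psi^{*\top}]$. The function $\psi^*$ is bounded and has mean zero.

**Theorem 3 (EIF and lower bound; proof in Appendix B).** *Under Assumptions 1–2:*

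*(a) $\psi^*$ is the EIF of $\theta$ at $P$.*

*(b) Its covariance is*
$$\Sigma^*=\operatorname{Cov}_\mu(V_1)+\sum_{h=1}^H\mathbb E\big[w_h^2\operatorname{Cov}(\delta_h(Q)\mid x_h)\big], \tag{6}$$
*and $\operatorname{Cov}(\delta_h(Q)\mid x_h)=\operatorname{Cov}(V_{h+1}(s_{h+1})\mid x_h)$.*

*(c) If an estimator is regular with limit $L$ and $Y\sim L$, then $\operatorname{Var}(v^\top Y)\ge v^\top\Sigma^*v$ for every $v\in\mathbb R^{J+1}$, where the left side may be infinite.*

## 4 ASYMPTOTIC THEORY

Partition the indices into a fixed number of folds $I_1,\dots,I_K$, and fit $(\hat Q^{(k)},\hat w^{(k)})$ on the data outside $I_k$. The source's CDR estimator is
$$\hat\theta=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\varphi(\hat Q^{(k)},\hat w^{(k)})(Z_i).$$

**Assumption 3 (Rates).** *The errors $\zeta_Q=\max_{h,k}\|\hat Q_h^{(k)}-Q_h\|$ and $\zeta_w=\max_{h,k}\|\hat w_h^{(k)}-w_h\|$ satisfy $\zeta_Q+\zeta_w=o_p(1)$ and $\zeta_Q\zeta_w=o_p(n^{-1/2})$.*

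**Assumption 4 (Bounded fitted weights).** *For a constant $M$, $\max_{h,k}\|\hat w_h^{(k)}\|_\infty\le M$ with probability tending to one.*

The source also bounds $\hat Q$ and lists a continuity condition. We use neither.

**Theorem 4 (Joint normality and efficiency; proof in Appendix C).** *Under Assumptions 1–4,*
$$\sqrt n(\hat\theta-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi^*(Z_i)+o_p(1)\xrightarrow{d}\mathcal N(0,\Sigma^*). \tag{7}$$
*The estimator $\hat\theta$ is regular, and the asymptotic covariance of every regular estimator is at least $\Sigma^*$ in the Löwner order.*

Theorems 3 and 4 contain Theorems 3 and 6 of the source. The matrix $\Sigma^*$ may be singular, and competing estimators need not be asymptotically linear or normal.

**Remark 1 (Discounting).** For $\gamma\in(0,1]$, replace $f_h$ by $\gamma^{h-1}f_h$ and $q_h$ by $\gamma^{h-1}q_h$. Then (4) becomes the source's discount-weighted score, so the discounted theorems are special cases of those above.

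**Remark 2 (Known behavior policy).** The tilts used to prove Theorem 3(c) leave $\pi_0$ unchanged. The lower bound therefore also holds when $\pi_0$ is known.

## 5 CONCLUSION

The efficiency of CDR follows from two properties of its score: it is doubly robust, and its summands are admissible perturbations of the initial law and the transitions. The first determines how the target moves, and the second supplies the hardest alternative. As in the source, the horizon is fixed and the kernels vary freely with $h$. The source's convolution factorization and local minimax bound (its Corollary 10 and Theorem 17) are separate statements, obtained there by applying textbook theorems to the EIF. We neither use nor reprove them.

## A PROOF OF THEOREM 1: DOUBLE ROBUSTNESS

**Theorem 1, restated.** *$\mathbb E\,\varphi(q,\omega)=\theta(P)$ if $q=Q$ or $\omega=w$.*

*Proof.* **Case (i): $q=Q$.** The Bellman equation and the Markov property give
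$$\mathbb E[\delta_h(Q)\mid x_1,\dots,x_h]=0. \tag{8}$$
Hence $\mathbb E\,\varphi(Q,\omega)=\mathbb E\,V_1(s_1)=\theta(P)$.

**Case (ii): $\omega=w$.** Given $x_h$, the next state has the same law under both policies, so $\mathbb E[w_h\delta_h(q)]=\mathbb E^\pi\delta_h(q)$. The law of $s_1$ is also the same. Regrouping terms,
$$\mathbb E\,\varphi(q,w)=\mathbb E^\pi\Big[\bar q_1(s_1)+\sum_h\delta_h(q)\Big]=\mathbb E^\pi\sum_h\big[f_h(x_h)+\bar q_h(s_h)-q_h(x_h)\big].$$
This equals $\theta(P)$ because $\mathbb E^\pi[q_h(x_h)\mid s_h]=\bar q_h(s_h)$. □

## B PROOF OF THEOREM 3: EIF AND LOWER BOUND

**Theorem 3, restated.** *$\psi^*$ is the EIF, its covariance is (6), and every regular limit has variance at least $v^\top\Sigma^*v$ in each direction $v$.*

*Proof.* **Step 1 (Derivative).** Take any tilt, with kernels $T_h^t$ and value functions $Q^t,V^t$. All value functions have coordinates in $[0,H]$, so
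$$Q_h^t-Q_h=T_h(V^t_{h+1}-V_{h+1})+(T_h^t-T_h)V^t_{h+1}=T_h(V^t_{h+1}-V_{h+1})+O(t).$$
By backward induction, $Q^t\to Q$ uniformly. Now (5) and (2) give
$$\frac{\theta(P_t)-\theta^*}{t}=\mathbb E\big[\varphi(Q^t,w)\,(g+O(t))\big]\longrightarrow\mathbb E[\varphi(Q,w)\,g]=\mathbb E[\psi^*g]. \tag{9}$$

**Step 2 (The hardest tilt).** Fix $v\in\mathbb R^{J+1}$ and write $v^\top\psi^*=D_0+\dots+D_H$, where
$$D_0=v^\top(V_1(s_1)-\theta^*),\qquad D_h=w_h(x_h)\,v^\top\delta_h(Q).$$
These functions are bounded, and $D_0$ is centered under $\mu$. Since $\delta_h(Q)=V_{h+1}(s_{h+1})-(T_hV_{h+1})(x_h)$, each $D_h$ with $h\ge1$ is a function of $(x_h,s_{h+1})$ centered under $T_h$. For any real $u$, we may therefore multiply $\mu$ by $1+tuD_0$ and each $T_h$ by $1+tuD_h$. The result is a tilt with score $u\,v^\top\psi^*$.

In particular, each coordinate of $\psi^*$ is a score. Together with (9), this proves (a). By (8) the $D_h$ are orthogonal, so $v^\top\Sigma^*v=\sum_{h=0}^H\mathbb E D_h^2$ for every $v$. With the expression for $\delta_h(Q)$ just given, this proves (b).

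**Step 3 (Two-point bound).** For any tilt, let $\Lambda_n=\prod_{i\le n}(dP_{1/\sqrt n}/dP)(Z_i)$. Under $P$ its factors are independent with mean one. By (2), each has variance $\mathbb Eg^2/n+o(1/n)$. Thus
$$\mathbb E\Lambda_n=1,\qquad \mathbb E\Lambda_n^2=\big(1+\mathbb Eg^2/n+o(1/n)\big)^n\longrightarrow e^{\mathbb Eg^2}. \tag{10}$$

Let $\tilde\theta_n$ be regular with limit $L$, and let $Y\sim L$. Put
$$X_n=\sqrt n\,v^\top(\tilde\theta_n-\theta^*),\qquad X=v^\top Y,\qquad \sigma^2=v^\top\Sigma^*v.$$
We may assume $\sigma^2>0$ and $\operatorname{Var}X<\infty$. Regularity along the constant tilt gives $X_n\xrightarrow{d}X$ under $P$. Along the tilt of Step 2, regularity and (9) give $X_n\xrightarrow{d}X+u\sigma^2$ under $P_{1/\sqrt n}$.

Let $b(y)=\max(-m,\min(y,m))$ for $m>0$. By Cauchy–Schwarz,
$$\big(\mathbb E_{1/\sqrt n}\,b(X_n)-\mathbb E\,b(X_n)\big)^2=\operatorname{Cov}\big(b(X_n),\Lambda_n\big)^2\le\operatorname{Var}b(X_n)\,\operatorname{Var}\Lambda_n .$$
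Since $b$ is bounded and continuous, we may let $n\to\infty$. Since it is $1$-Lipschitz, $\operatorname{Var}b(X)\le\operatorname{Var}X$. Using (10), we obtain
$$\big(\mathbb E[b(X+u\sigma^2)-b(X)]\big)^2\le(e^{u^2\sigma^2}-1)\operatorname{Var}X .$$
The integrand on the left is bounded by $|u|\sigma^2$ and tends to $u\sigma^2$ as $m\to\infty$. Hence, for every $u\ne0$,
$$\operatorname{Var}X\ge\frac{u^2\sigma^4}{e^{u^2\sigma^2}-1}.$$
Letting $u\to0$ gives $\operatorname{Var}X\ge\sigma^2$, which is (c). □

## C PROOF OF THEOREM 4: NORMALITY AND EFFICIENCY

**Theorem 4, restated.** *The expansion (7) holds, $\hat\theta$ is regular, and every regular estimator has asymptotic covariance at least $\Sigma^*$.*

*Proof.* The last claim is Theorem 3(c).

**Step 1 (Expansion).** Fix a fold $k$, condition on its fit $(q,\omega)=(\hat Q^{(k)},\hat w^{(k)})$, and put $\Delta=\varphi(q,\omega)-\varphi(Q,w)$. With probability tending to one, $q$ is square-integrable and $|\omega_h|\le M$ for all $h$. We work on this event, which depends only on the fit.

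Let $e_h=\delta_h(q)-\delta_h(Q)$, so that $\|e_h\|\le(1+\sqrt\kappa)\zeta_Q$ by (1). Then
$$\Delta=\underbrace{(\bar q_1-V_1)(s_1)+\sum_hw_he_h}_{\varphi(q,w)-\varphi(Q,w)}+\underbrace{\sum_h(\omega_h-w_h)\delta_h(Q)}_{\varphi(Q,\omega)-\varphi(Q,w)}+\sum_h(\omega_h-w_h)e_h .$$
Both braced terms have mean zero by Theorem 1, so Cauchy–Schwarz gives $|\mathbb E\Delta|\le C\zeta_Q\zeta_w$. Boundedness of $w$, $\omega$ and $\delta_h(Q)$, together with (1), gives $\|\Delta\|\le C(\zeta_Q+\zeta_w)$. Here $C$ depends only on $H,J,\kappa,M$.

The observations in $I_k$ are i.i.d. and independent of the fit. By Assumption 3,
$$\mathbb E\Big[\,\Big|\frac1{\sqrt n}\sum_{i\in I_k}\Delta(Z_i)\Big|^2\;\Big|\;q,\omega\Big]\le\|\Delta\|^2+n|\mathbb E\Delta|^2=o_p(1).$$
The conditional Markov inequality and bounded convergence show that the normalized sum is $o_p(1)$. Adding the $K$ folds gives the expansion in (7), and the central limit theorem gives its limit.

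**Step 2 (Regularity).** Take any tilt and set $t=1/\sqrt n$. By Cauchy–Schwarz, every event $A_n$ satisfies
$$P_t^n(A_n)=\mathbb E[\Lambda_n\mathbf 1_{A_n}]\le\big(\mathbb E\Lambda_n^2\;P^n(A_n)\big)^{1/2}.$$
By (10), the remainder in (7) is therefore also $o_p(1)$ under $P_t$. By (2) and (9), both $\sqrt n\,\mathbb E_t\psi^*$ and $\sqrt n(\theta(P_t)-\theta^*)$ tend to $\mathbb E[\psi^*g]$. Thus, under $P_t$,
$$\sqrt n\big(\hat\theta-\theta(P_t)\big)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi^*(Z_i)-\mathbb E_t\psi^*\big)+o_p(1).$$
For each $n$ the summands are i.i.d. and centered. They are uniformly bounded, and their covariance tends to $\Sigma^*$ by (2). Lindeberg's central limit theorem gives the limit $\mathcal N(0,\Sigma^*)$, whatever the tilt. □

## D EXTENSION: ALL QUADRATIC-MEAN DIFFERENTIABLE PATHS

This appendix is not used above. It treats the wider class of submodels often used to define regularity. A path in the model, with densities $p_t$ and $p_0=p$, is *differentiable in quadratic mean* with score $g\in L^2(P)$ if
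$$\rho_t:=(\sqrt{p_t}-\sqrt p)/t\longrightarrow\tfrac12g\sqrt p\quad\text{in }L^2 .$$
Tilts have this property by (2). An estimator regular along all such paths is therefore already covered by Theorem 3(c). It remains to extend the derivative and the regularity of CDR.

**Proposition 5.** *Along every such path, $\frac d{dt}\theta(P_t)|_{t=0}=\mathbb E[\psi^*g]$. Under Assumptions 1–4, $\sqrt n(\hat\theta-\theta(P_{1/\sqrt n}))\xrightarrow{d}\mathcal N(0,\Sigma^*)$ under $P_{1/\sqrt n}$.*

*Proof.* **Derivative.** By Cauchy–Schwarz,
$$(p_t-p)/t=\rho_t(\sqrt{p_t}+\sqrt p)\longrightarrow gp\quad\text{in }L^1. \tag{11}$$
In particular, $\mathbb Eg=0$. Work with one coordinate, and put $\varepsilon_h=Q_h^t-Q_h$, $\varepsilon_{H+1}=0$ and $\beta=\operatorname{sign}\varepsilon_h(x_h)$. We have $\varepsilon_h(x_h)=\bar\varepsilon_{h+1}(s_{h+1})+\delta_h(Q)-\delta_h(Q^t)$. Multiply by $\beta$, apply (8) under both laws, and use (1) and $|\delta_h(Q^t)|\le H$:
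$$\mathbb E|\varepsilon_h|=\mathbb E[\beta\bar\varepsilon_{h+1}]+(\mathbb E_t-\mathbb E)[\beta\,\delta_h(Q^t)]\le\kappa\,\mathbb E|\varepsilon_{h+1}|+H\!\int|p_t-p| .$$
By backward induction, $Q^t\to Q$ in $L^1(P)$. By (1), the uniformly bounded functions $\varphi(Q^t,w)$ then converge to $\varphi(Q,w)$ in $P$-probability. Dividing (5) by $t$ and using (11) gives the derivative.

**Regularity.** Set $t=1/\sqrt n$. Step 2 of Appendix C applies with (11) in place of (2), once we show that $P^n(A_n)\to0$ implies $P_t^n(A_n)\to0$.

On $B=\{p_t>4p\}$ we have $4p<p_t\le4t^2\rho_t^2$. Hence $P(B)\to0$, and
$$nP_t(B)\le4\int_B\rho_t^2\le2\,\mathbb E[g^2\mathbf 1_B]+o(1)\to0 .$$
Let $\ell=\min(p_t/p,4)$ on $\{p>0\}$ and $\ell=0$ elsewhere. Then $\mathbb E\ell\le1$ and $(\ell-1)^2p\le9t^2\rho_t^2$, so $\mathbb E\ell^2\le1+O(1/n)$. Since $p_t=\ell p$ off $B$, Cauchy–Schwarz gives
$$P_t^n(A_n)\le nP_t(B)+\big((\mathbb E\ell^2)^n\,P^n(A_n)\big)^{1/2}\to0 .\qquad\square$$
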